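# A relay approach for federated learning with a memoryless server

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth, strongly convex federated optimization in which $\tau$ of $N$ clients are sampled in each round and the server keeps nothing between rounds. In this setting, the accelerated dual method of Fan, Fang and Friedlander needs $O\big(\frac N\tau\sqrt\kappa\log\frac1\epsilon\big)$ rounds, where $\kappa$ is the condition number. We propose FedRelay, which needs

$$O\Big(\Big(\frac N\tau+\Big(1+\frac N{\tau^2}\Big)\sqrt\kappa\Big)\log\frac1\epsilon\Big)$$

rounds, and we prove a matching black-box lower bound at high accuracy for every $\tau$ and every $\kappa\ge2$. The method exchanges messages twice with each sampled group. A variant with a single exchange achieves the same bound with $\tau^{3/2}$ in place of $\tau^2$.

## 1 Introduction

In federated learning (FL), clients train a common model while their data stay on their own devices (McMahan et al., 2017). With $N$ clients and local losses $f_i$, the underlying optimization problem is

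$$\min_{w\in\mathbb R^d}\ F(w):=\sum_{i=1}^N f_i(w).\tag{P}$$

Communication is the dominant cost, the losses may differ arbitrarily, and only a random *cohort* of $\tau$ clients is available in each round.

Fan, Fang and Friedlander (2022) approached (P) through its dual and proposed federated dual coordinate descent (FedDCD). Their main result, Theorem 6.1 of that paper, shows that the accelerated version, AccFedDCD, converges in $O(\frac{N-1}{\tau-1}\sqrt\kappa\log\frac1\epsilon)$ rounds. They also gave a lower bound of order $\frac{\sqrt N}\tau\sqrt\kappa\log\frac1\epsilon$ for large $\kappa$, and asked which of the two bounds can be improved.

In their algorithms the server only combines the messages of the current cohort. It can therefore be replaced in every round, and its role can even be played by a member of the cohort. Later methods with better rates, such as 5GCS (Grudzień et al., 2023), give up this property and keep a global iterate on the server.

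Without server memory, the factor $\frac N\tau\sqrt\kappa$ may look unavoidable: acceleration takes $\sqrt\kappa$ sequential steps, and each client is seen once every $N/\tau$ rounds. However, two cohorts share a client with probability of order $\min\{1,\tau^2/N\}$, and a shared client can carry an iterate from one to the other. We show that these coincidences determine the optimal rate.

Our contributions are the following.

1. We develop FedRelay, which keeps the server memoryless and lowers the coefficient of $\sqrt\kappa$ from $N/\tau$ to $1+N/\tau^2$ (Theorem 4.1). The gain over AccFedDCD is of order $\min\{\tau,N/\tau,\sqrt\kappa\}$, which can reach $\sqrt N$.
2. FedRelay uses two exchanges per cohort. With one exchange, the protocol of FedDCD, we obtain the coefficient $1+N/\tau^{3/2}$ (Theorem 5.1). We also show how to exploit a server with short memory (Theorem 6.1).
3. We prove that the rate of FedRelay is optimal among memoryless black-box procedures with a bounded number of exchanges per round (Theorem 7.1). For this class, both bounds of Fan et al. can be improved until they meet.

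## 2 Related work

FedDCD builds on the linearly constrained coordinate descent method of Necoara et al. (2017). For $\tau=2$, a memoryless server amounts to randomized gossip on the complete graph, where Even et al. (2021) and Nabli and Oyallon (2023) obtain rates of order $N\sqrt\kappa$. Kovalev et al. (2021) give optimal rates for worst-case time-varying networks, but their lower bound does not apply to random cohorts. We know of no earlier memoryless method that improves the order of the AccFedDCD bound.

With a persistent server, 5GCS and TAMUNA (Condat et al., 2023) need $O((N/\tau+\sqrt{N\kappa/\tau})\log\frac1\epsilon)$ rounds. Minibatch Katyusha (Allen-Zhu, 2018) is faster still, but it periodically evaluates every client's gradient at a common point.

Several of our ingredients are borrowed. The inner iteration is the accelerated stochastic method of Ghadimi and Lan (2012). Pulling query points toward an anchor to absorb variance is the idea of Katyusha, and separate anchors for the summands appear in Lan and Zhou (2018) and Zhou et al. (2019). Control variates that sum to zero are used in ProxSkip (Mishchenko et al., 2022), and token methods also move iterates between nodes (Hendrikx, 2023). What we add is the relay through overlapping cohorts, together with an analysis in which the many competing copies of the iterate never have to agree.

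## 3 Problem formulation

Writing $f_i^*$ for the convex conjugate of $f_i$, the dual of (P) is

$$\min_{y_1,\dots,y_N}\ G(y):=\sum_{i=1}^Nf_i^*(y_i)\quad\text{subject to}\quad\sum_{i=1}^Ny_i=0.\tag{D}$$

The solutions $w^*$ and $y^*$ are related by $y_i^*=\nabla f_i(w^*)$.

### 3.1 Assumptions and notations

The first three assumptions are those of Fan et al. The fourth restricts the algorithm, and their methods satisfy it with one exchange.

**Assumption 3.1 (Strong convexity and smoothness).** Each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth. We write $\kappa=\beta/\alpha$.

**Assumption 3.2 (Data heterogeneity).** $\|\nabla f_i(w^*)\|\le\zeta$ for all $i\in[N]:=\{1,\dots,N\}$.

**Assumption 3.3 (Random participation).** The cohorts $I_1,I_2,\dots$ are independent uniform subsets of $[N]$ of size $\tau\in\{2,\dots,N\}$.

**Assumption 3.4 (Memoryless server).** Round $t$ consists of a fixed number of *exchanges*. In each, the clients of $I_t$ compute locally, upload messages and download a reply. The round number is public. The server's memory is erased after every round.

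We write $\operatorname{avg}_i$ for $\frac1N\sum_{i=1}^N$, and $\operatorname{Var}_i(s_i)=\operatorname{avg}_i\|s_i-\operatorname{avg}_js_j\|^2$. A random subset of $[N]$ is *symmetric* if its law is invariant under permutations. Finally, $h_i:=f_i-\frac\alpha2\|\cdot\|^2$, which is convex and $\beta$-smooth. Our upper bounds hold in any Hilbert space.

## 4 Federated relay method

Client $i$ stores an anchor $x_i$, a model $w_i$ and a dual variable $y_i$. As in FedDCD, $y$ is always feasible for (D). Subtracting $y_i$ from a sampled gradient therefore introduces no bias, and no full gradient is needed.

Clients also carry *records*. A record $(k,u,z)$ is the state of an accelerated method after $k$ of its $K$ steps. It is *finished* if $k=K$. Given $K$ and a batch parameter $b$, set

$$\theta=\min\Big\{\frac12,\ \frac14\sqrt{\frac{K\min\{K,b\}}\kappa}\Big\},\quad a_k=\frac{2k}{K(K+1)},\quad A_k=\sum_{j=1}^ka_j,\quad\lambda_k=\alpha\Big(\frac1\theta+2A_k\Big),\tag{1}$$

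and let $X_i(v)=(1-\theta)x_i+\theta v$.

A nonempty set $W$ of clients can perform two operations. The operation $\mathrm{Start}(W)$ creates the record $(0,z_0,z_0)$ with $z_0=\frac1{|W|}\sum_{i\in W}w_i$. The operation $\mathrm{Step}(W)$ turns $(k-1,u_{k-1},z_{k-1})$ into $(k,u_k,z_k)$, where

$$\begin{aligned}
v_k&=\frac{A_{k-1}u_{k-1}+a_kz_{k-1}}{A_k},& g_k&=\frac1{|W|}\sum_{i\in W}\big(\nabla h_i(X_i(v_k))-y_i\big),\\
z_k&=\frac{\lambda_{k-1}z_{k-1}-a_kg_k}{\lambda_{k-1}+\alpha a_k},& u_k&=\frac{A_{k-1}u_{k-1}+a_kz_k}{A_k}.
\end{aligned}\tag{2}$$

Let $c=\lfloor\tau/2\rfloor$. Inside each cohort the server picks *senders* $J_t$ and *receivers* $O_t$. It draws independent uniform $c$-subsets $U,U'$ of $[N]$ and a uniform injection $\sigma:U\cup U'\to I_t$, and sets $J_t=\sigma(U)$ and $O_t=\sigma(U')$. Since $I_t$ is uniform, $\sigma$ is distributed as the restriction of an independent uniform permutation of $[N]$. Hence $J_t$ and $O_t$ are independent uniform $c$-subsets of $[N]$.

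**Algorithm 1 (FedRelay).** Set $K=\lceil\min\{c,N/c\}\rceil$, $b=c$ and $M=\lceil8N/c\rceil$. Initialize $x_i=w_i=w_i^{(0)}$ and $y_i=0$. Repeat the following epoch $S$ times.

1. *Relay phase.* Discard all records. In each round $t=1,\dots,M$ of the phase:
   - The senders upload their models and records.
   - If no sender has a record, apply $\mathrm{Start}(J_t)$. Otherwise take the record with the latest time stamp and, unless it is finished, apply $\mathrm{Step}(J_t)$ to it.
   - Each receiver replaces its record by the result, stamped $t$.
2. *Anchor update.* Each client holding a finished record $(K,u,z)$ sets $x_i\leftarrow(1-\frac\theta2)x_i+\frac\theta2u$ and $w_i\leftarrow z$.
3. *Dual phase.* In each of $M$ rounds, every client in the cohort $I$ uploads $s_i=\nabla h_i(x_i)-y_i$, downloads $\bar s_I=\frac1\tau\sum_{j\in I}s_j$, and sets $y_i\leftarrow y_i+s_i-\bar s_I$.

In a final round, numbered $T=2MS+1$, return the mean $w^{(T)}$ of the cohort's models.

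A relay round takes two exchanges, the first ending with the download of $v_k$. The dual phase uses the projection step of FedDCD and preserves $\sum_iy_i=0$.

**Theorem 4.1 (Convergence rate of FedRelay).** *Let Assumptions 3.1–3.3 hold, and put $\bar\zeta=\zeta+2\max_i\|\nabla f_i(w_i^{(0)})\|$. Algorithm 1 satisfies Assumption 3.4 with two exchanges, and*

$$\mathbb E\|w^{(T)}-w^*\|^2\le\frac{4\bar\zeta^2}{\alpha^2}\Big(1-\frac\theta4\Big)^S,\qquad\mathbb E\big[G(y^{(T)})-G(y^*)\big]\le\frac{2N\kappa\bar\zeta^2}\alpha\Big(1-\frac\theta4\Big)^S.\tag{3}$$

*In particular, for $\epsilon\in(0,\frac12]$ it reaches $\mathbb E\|w^{(T)}-w^*\|^2\le\epsilon\bar\zeta^2/\alpha^2$ with*

$$T=O\Big(\Big(\frac N\tau+\Big(1+\frac N{\tau^2}\Big)\sqrt\kappa\Big)\log\frac1\epsilon\Big),\tag{4}$$

*where the hidden constant is absolute.*

The first primal iterates of AccFedDCD are the local minimizers $\nabla f_i^*(0)$. With the same start we have $\bar\zeta=\zeta$, so (4) refers to the same primal accuracy as the bound of Fan et al.

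### 4.1 Applicability under federated learning

- **Reduced communication.** Table 1 compares the rates. For $\tau=\sqrt N$ and $\kappa\ge N$, FedRelay attains the full-participation order $\sqrt\kappa$, against $N^{1/2}\sqrt\kappa$ for AccFedDCD and $N^{1/4}\sqrt\kappa$ for 5GCS. Although it uses no server memory, it improves on 5GCS whenever $N^{1/3}\ll\tau\ll N$ and $\kappa\gg N/\tau$.
- **Local cost.** A participating client evaluates at most one gradient per round, and stores and sends a constant number of vectors. No local subproblem has to be solved.
- **Data heterogeneity.** The parameter $\zeta$ affects the number of rounds only through the logarithm.
- **Partial participation.** The method never waits for a particular client. An idle client can postpone its anchor update until it is next sampled.

| Algorithm | Server memory | Rounds, divided by $\log\frac1\epsilon$ |
|---|---|---|
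| 5GCS, TAMUNA | persistent | $\frac N\tau+\sqrt{N/\tau}\sqrt\kappa$ |
| Minibatch Katyusha (needs full passes) | persistent | $\frac N\tau+(1+\frac{\sqrt N}\tau)\sqrt\kappa$ |
| AccFedDCD | none | $\frac N\tau\sqrt\kappa$ |
| FedRelay, one exchange | none | $\frac N\tau+(1+\frac N{\tau^{3/2}})\sqrt\kappa$ |
| FedRelay, and our lower bound | none | $\frac N\tau+(1+\frac N{\tau^2})\sqrt\kappa$ |
| FedRelay, short memory | $H$ rounds | $\frac N\tau+(1+\frac{\sqrt N}\tau+\frac N{H\tau^2})\sqrt\kappa$ |

*Table 1: Communication complexities up to constants. A full pass is counted as $N/\tau$ rounds.*

## 5 Federated relay with a single exchange

Suppose now that a cohort disconnects after one upload and one download, as in FedDCD. A client holding an unfinished record can compute the next point $v_k$ by itself, and upload $\nabla h_i(X_i(v_k))-y_i$ together with the record. If $s$ is the latest stamp among the senders, the senders holding that record are exactly $J_t\cap O_s$. The server can therefore apply $\mathrm{Step}(J_t\cap O_s)$ with no further exchange.

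**Theorem 5.1 (Convergence rate with a single exchange).** *Make this change in Algorithm 1 and take $b=\max\{1,c^2/(2N)\}$. Under Assumptions 3.1–3.3, the bounds (3) hold, and the accuracy of Theorem 4.1 is reached with*

$$T=O\Big(\Big(\frac N\tau+\Big(1+\frac N{\tau^{3/2}}\Big)\sqrt\kappa\Big)\log\frac1\epsilon\Big).$$

This improves on AccFedDCD, within its own protocol, by a factor of order $\min\{\sqrt\tau,N/\tau,\sqrt\kappa\}$. It agrees with (4) when $\tau\ge N^{2/3}$ or $\kappa\le\tau$.

## 6 Federated relay with short server memory

A server that lives for several rounds can treat them as one round with a larger cohort.

**Theorem 6.1 (Convergence rate with short memory).** *Let Assumptions 3.1–3.3 hold, and suppose that the server's memory is erased only after every $H$-th round. A variant of Algorithm 1 reaches the accuracy of Theorem 4.1 with*

$$T=O\Big(\Big(\frac N\tau+\Big(1+\frac{\sqrt N}\tau+\frac N{H\tau^2}\Big)\sqrt\kappa\Big)\log\frac1\epsilon\Big).$$

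For $H\ge\sqrt N/\tau$ this is the known rate of minibatch Katyusha. The theorem shows that so short a memory suffices to attain it.

## 7 Complexity lower bound for a memoryless server

We adapt the black-box procedures of Scaman et al. (2017) and Fan et al. to Assumption 3.4 with $R$ exchanges.

1. **Clients' memory and computation.** Each client keeps a set of vectors, initially $\{0\}$. It may enlarge this set any number of times by taking linear combinations and applying $\nabla f_i$, $\nabla f_i^*$ or proximal maps of $f_i$.
2. **Client-server communication.** The server begins every round with the workspace $\{0\}$. In an exchange, the workspace becomes the span of itself and the memories of the cohort. Any of its vectors may then be sent to the cohort.
3. **Output model.** The output $w^{(T)}$ is any vector in the workspace at the end of round $T$.

Message sizes are unlimited, and the procedure may know all cohorts in advance. As in Fan et al., the hard instances are defined on $\ell_2$.

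**Theorem 7.1 (Lower bound).** *Let $\kappa\ge2$ and $\rho=\min\{1,\tau^2/N\}$. There are two quadratic instances satisfying Assumptions 3.1 and 3.2, each with some $\zeta>0$, such that under Assumption 3.3 every such procedure satisfies, for all $T\ge1$,*

$$\mathbb E\|w^{(T)}-w^*\|^2\ge\frac{\zeta^2}{4\kappa^2\alpha^2}\exp\Big(-\frac{7R(1+3\rho T)}{\sqrt\kappa}\Big)\quad\text{on the first instance},\tag{5}$$

$$\mathbb E\|w^{(T)}-w^*\|^2\ge\frac{\zeta^2}{N\alpha^2}\Big(1-\frac\tau N\Big)^T\quad\text{on the second instance}.\tag{6}$$

*Consequently, for fixed $R$ and $\epsilon\le(4e^{7R}N\kappa^2)^{-2}$, guaranteeing $\mathbb E\|w^{(T)}-w^*\|^2\le\epsilon\zeta^2/\alpha^2$ requires*

$$T=\Omega\Big(\Big(\frac N\tau+\Big(1+\frac N{\tau^2}\Big)\sqrt\kappa\Big)\log\frac1\epsilon\Big).$$

Algorithm 1, started at the local minimizers, belongs to this class, so (4) is optimal. Theorems 6.1 and 7.1 also show that server memory saves a factor of order at least $\sqrt N/\tau$ when $\tau\le\sqrt N$ and $\kappa\ge N$.

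## 8 Conclusion and future directions

With a memoryless server, the speed of acceleration is set by how often cohorts overlap. The time between two visits to the same client contributes only an additive term. FedRelay attains the resulting optimal rate with two exchanges per round.

Two questions remain open. With a single exchange, our upper and lower bounds differ by a factor of at most $O(\sqrt\tau)$. We also do not know whether Theorem 6.1 is tight for $1\ll H\ll\sqrt N/\tau$. The results are theoretical, and we have not tuned the constants or run experiments.

## References

- Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *JMLR*, 2018.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- L. Condat, I. Agarský, G. Malinovsky and P. Richtárik. TAMUNA: doubly accelerated distributed optimization under partial participation. arXiv:2302.09832, 2023.
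- M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644, 2021.
- Z. Fan, H. Fang and M. P. Friedlander. A dual approach for federated learning. arXiv:2201.11183, 2022.
- S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM J. Optim.*, 2012.
- M. Grudzień, G. Malinovsky and P. Richtárik. Can 5th generation local training methods support client sampling? Yes! *AISTATS*, 2023.
- H. Hendrikx. A principled framework for the design and analysis of token algorithms. *AISTATS*, 2023.
- D. Kovalev, E. Gasanov, P. Richtárik and A. Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469, 2021.
- G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.
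- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.
- A. Nabli and E. Oyallon. DADAO: decoupled accelerated decentralized asynchronous optimization. *ICML*, 2023.
- I. Necoara, Yu. Nesterov and F. Glineur. Random block coordinate descent methods for linearly constrained optimization over networks. *JOTA*, 2017.
- Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- K. Zhou et al. Direct acceleration of SAGA using sampled negative momentum. *AISTATS*, 2019.

## A Structure of the appendix

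Appendix B collects elementary facts. Appendix C analyzes one epoch, assuming that finished records are distributed as if they came from independent samples. Appendix D verifies this for each variant of the relay and derives the upper bounds. Appendix E proves the lower bound.

## B Preliminaries and lemmas

Let $D_i(x,x')=h_i(x)-h_i(x')-\langle\nabla h_i(x'),x-x'\rangle$ and $d_i(x)=D_i(x,w^*)$. The function $d_i$ is nonnegative, vanishes at $w^*$, and has the same Bregman divergence $D_i$ as $h_i$. By Nesterov (2004, Theorem 2.1.5),

$$\|\nabla h_i(x)-\nabla h_i(x')\|^2\le2\beta D_i(x,x').\tag{7}$$

For a state $(x_i,w_i,y_i)_{i\in[N]}$ with $\sum_iy_i=0$, define

$$\mathcal D=\operatorname{avg}_id_i(x_i),\qquad Z=\operatorname{avg}_i\|w_i-w^*\|^2,\qquad V=\operatorname{Var}_i(\nabla h_i(x_i)-y_i),$$

$$\Phi=2\mathcal D+\frac\alpha2(1+2\theta)Z,\qquad\Psi=\Phi+\frac V\beta.$$

**Lemma B.1 (Sampling).** *If $W$ is nonempty and symmetric, then $\frac1{|W|}\sum_{i\in W}s_i$ has mean $\operatorname{avg}_is_i$ and variance at most $\mathbb E[1/|W|]\operatorname{Var}_i(s_i)$.*

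*Proof.* Given $|W|=m$, the set is a uniform $m$-subset. Its sample mean is unbiased and has variance $\frac{N-m}{m(N-1)}\operatorname{Var}_i(s_i)$. ∎

**Lemma B.2 (Dual phase).** *The dual phase leaves $\Phi$ unchanged and multiplies $V$ by at most $\frac14$ in expectation.*

*Proof.* Only $y$ changes. One round replaces $s_i$ by $\bar s_I$ for $i\in I$, which lowers $NV$ by $\frac1\tau\sum_{\{i,j\}\subseteq I}\|s_i-s_j\|^2$. Each pair lies in $I$ with probability $\frac{\tau(\tau-1)}{N(N-1)}$, and the sum over all pairs equals $N^2V$. So one round multiplies $V$ by $1-\frac{\tau-1}{N-1}\le1-\frac cN$ in expectation. Finally, $(1-c/N)^M\le\frac14$. ∎

## C Analysis of one epoch

Fix the state at the start of an epoch. An *ideal run* applies $\mathrm{Start}(W_0),\mathrm{Step}(W_1),\dots,\mathrm{Step}(W_K)$, where the sets are independent, nonempty and symmetric, and $\mathbb E[1/|W_k|]\le1/b$ for $k\ge1$.

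**Lemma C.1 (Ideal run).** *The result of an ideal run satisfies*

$$\mathbb E\Big[\operatorname{avg}_id_i(X_i(u_K))+\frac\alpha2(1+2\theta)\|z_K-w^*\|^2\Big]\le(1-\theta)\mathcal D+\frac\alpha2Z+\frac V{4\beta}.$$

*Proof.* Let $\psi(v)=\frac1\theta\operatorname{avg}_id_i(X_i(v))$. This function is convex and $\theta\beta$-smooth. Since $\operatorname{avg}_i\nabla h_i(w^*)=-\alpha w^*$,

$$\nabla\psi(v)=\operatorname{avg}_i\nabla h_i(X_i(v))+\alpha w^*.$$

Fix $k\ge1$, and let $\ell_k$ be the linearization of $\psi$ at $v_k$. Put $\hat x_i=X_i(v_k)$ and

$$B_k=\operatorname{avg}_iD_i(x_i,\hat x_i),\quad\xi_k=g_k+\alpha w^*-\nabla\psi(v_k),\quad\delta_k=z_k-z_{k-1},\quad r_k=\|z_k-w^*\|^2.$$

Let $\mathbb E_k$ denote expectation given $W_0,\dots,W_{k-1}$. Dual feasibility, Lemma B.1 and (7) give

$$\mathbb E_k\xi_k=0,\qquad\mathbb E_k\|\xi_k\|^2\le\frac1b\operatorname{Var}_i(\nabla h_i(\hat x_i)-y_i)\le\frac{4\beta B_k+2V}b.\tag{8}$$

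Next, $\theta(w^*-v_k)=(1-\theta)(x_i-\hat x_i)+\theta(w^*-\hat x_i)$ for each $i$. Therefore

$$\begin{aligned}
\theta\ell_k(w^*)&=\operatorname{avg}_i\big[d_i(\hat x_i)+\langle\nabla d_i(\hat x_i),\theta(w^*-v_k)\rangle\big]\\
&=\operatorname{avg}_i\big[(1-\theta)(d_i(x_i)-D_i(x_i,\hat x_i))-\theta D_i(w^*,\hat x_i)\big]\le(1-\theta)(\mathcal D-B_k).
\end{aligned}\tag{9}$$

The parameters (1) satisfy

$$a_k\le\frac2K,\qquad\frac{a_k^2}{A_k}\le\frac4{K^2},\qquad\lambda_{k-1}\ge\lambda_0=\frac\alpha\theta\ge\frac{16\theta\beta}{K\min\{K,b\}}.\tag{10}$$

We have $u_k-v_k=\frac{a_k}{A_k}\delta_k$. Smoothness, the inequality $\ell_k\le\psi$ and (10) yield

$$A_k\psi(u_k)\le A_k\ell_k(u_k)+\frac{\theta\beta a_k^2}{2A_k}\|\delta_k\|^2\le A_{k-1}\psi(u_{k-1})+a_k\ell_k(z_k)+\frac{\lambda_0}4\|\delta_k\|^2.$$

The update of $z_k$ can be written as $a_k\nabla\psi(v_k)=-\lambda_{k-1}\delta_k-\alpha a_k(z_k-w^*)-a_k\xi_k$. Take the inner product with $z_k-w^*$ and use $\lambda_k=\lambda_{k-1}+2\alpha a_k$ to get

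$$a_k\ell_k(z_k)=a_k\ell_k(w^*)+\frac{\lambda_{k-1}}2r_{k-1}-\frac{\lambda_k}2r_k-\frac{\lambda_{k-1}}2\|\delta_k\|^2-a_k\langle\xi_k,z_k-w^*\rangle.$$

By Young's inequality, the last term is at most

$$-a_k\langle\xi_k,z_{k-1}-w^*\rangle+\frac{\lambda_0}4\|\delta_k\|^2+\frac{a_k^2}{\lambda_0}\|\xi_k\|^2.$$

The first summand has conditional mean zero. By (8) and (10), the third has conditional mean at most $a_k\big(\frac{B_k}{2\theta}+\frac V{4\theta\beta}\big)$.

Combine these estimates with (9). The total coefficient of $\|\delta_k\|^2$ is nonpositive. So is that of $B_k$, because $1-\theta\ge\frac12$. Thus

$$\mathbb E_k\Big[A_k\psi(u_k)+\frac{\lambda_k}2r_k\Big]\le A_{k-1}\psi(u_{k-1})+\frac{\lambda_{k-1}}2r_{k-1}+\frac{a_k}\theta\Big((1-\theta)\mathcal D+\frac V{4\beta}\Big).$$

Take expectations, sum over $k$ and multiply by $\theta$. The claim follows from $A_0=0$, $A_K=1$, $\theta\lambda_0=\alpha$, $\theta\lambda_K=\alpha(1+2\theta)$ and the bound $\mathbb Er_0\le Z$, which is Jensen's inequality. ∎

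Call a relay phase *valid* if there are a number $p\ge\frac12$ and an ideal run, both the same for all clients, with the following property. Each client ends the phase with a finished record with probability $p$, and, given this event, its record has the law of the result of that run. The records of different clients may be arbitrarily dependent.

**Lemma C.2 (Contraction).** *If the relay phase is valid, then the value $\Psi^+$ at the end of the epoch satisfies $\mathbb E\Psi^+\le(1-\theta/4)\Psi$.*

*Proof.* A superscript $+$ marks values at the end of the epoch. Let $\Delta_i=\|\nabla h_i(x_i^+)-\nabla h_i(x_i)\|^2$ and $\Delta=\operatorname{avg}_i\Delta_i$.

If client $i$ holds a finished record $(K,u,z)$, then $x_i^+$ is the midpoint of $x_i$ and $X_i(u)$. By (7),

$$d_i(x_i)+d_i(X_i(u))-2d_i(x_i^+)=D_i(x_i,x_i^+)+D_i(X_i(u),x_i^+)\ge\frac{\Delta_i}{2\beta}.$$

Otherwise $x_i$ and $w_i$ are unchanged. Take expectations separately for each client and then average over clients. Validity and Lemma C.1 give

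$$\mathbb E\Big[\Phi^++\frac\Delta{2\beta}\Big]\le(1-p)\Phi+p\Big((2-\theta)\mathcal D+\frac\alpha2Z+\frac V{4\beta}\Big)\le\Big(1-\frac\theta4\Big)\Phi+\frac V{4\beta}.$$

The last step uses $(1-\theta/2)(1+2\theta)\ge1$ and $p\ge\frac12$.

Just after the anchor update, $\operatorname{Var}_i(\nabla h_i(x_i^+)-y_i)\le2V+2\Delta$. Lemma B.2 therefore gives $\mathbb EV^+\le\frac12V+\frac12\mathbb E\Delta$. Dividing by $\beta$ and adding, we obtain

$$\mathbb E\Psi^+\le\Big(1-\frac\theta4\Big)\Phi+\frac{3V}{4\beta}\le\Big(1-\frac\theta4\Big)\Psi.\qquad∎$$

## D Derivation of the upper bounds

**Lemma D.1 (Validity of the relay).** *The relay phases of Sections 4 and 5 are valid.*

*Proof.* Extend the independent pairs $(J_t,O_t)$ to $t\le0$ by adding fictitious copies. Fix a client $i$ and define

$$t_0=\max\{t\le M:i\in O_t\},\qquad t_j=\max\{t<t_{j-1}:O_t\cap J_{t_{j-1}}\ne\emptyset\}\quad(j\ge1).$$

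Let $\gamma_0=M+1-t_0$ and $\gamma_j=t_{j-1}-t_j$ be the gaps.

If $t_0\ge1$, let $n$ be the largest index with $t_n\ge1$. By the latest-stamp rule, the final record of client $i$ was started in round $t_n$ and then passed through rounds $t_{n-1},\dots,t_0$. Thus client $i$ ends with a finished record exactly when $t_K\ge1$, that is, when $\gamma_0+\dots+\gamma_K\le M$.

*Independence.* Let $J,O$ be independent uniform $c$-subsets. The probability $\pi$ that $O$ meets a given $c$-subset does not depend on that subset, and

$$\pi\ge1-(1-c/N)^c\ge\tfrac12\min\{1,c^2/N\}.$$

Consider the triples $(\gamma_j,J_{t_{j-1}},O_{t_j})$ for $j\ge1$. The event $\{t_{j-1}=t\}$, and on it $\gamma_0$ and the earlier triples, are determined by the sets $O_s$ with $s\ge t$ and $J_s$ with $s>t$. On this event, triple $j$ is determined by $J_t$ and the sets $O_s$ with $s<t$, which are independent of the former sets. Given $\gamma_0$ and the earlier triples, triple $j$ therefore equals $(g,P,Q)$ with probability

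$$(1-\pi)^{g-1}\binom Nc^{-2}\mathbf 1\{P\cap Q\ne\emptyset\}.$$

This expression factorizes. Hence the gaps $\gamma_j$, $j\ge1$, are geometric with mean $1/\pi$. Moreover, given all gaps, the pairs $(J_{t_{j-1}},O_{t_j})$ are independent copies of $(J,O)$ conditioned on $J\cap O\ne\emptyset$.

*Law of the record.* Condition on all gaps, and suppose that $n\ge K$. The Start operation uses pair $n+1$, and the $K$ steps use pairs $n,\dots,n-K+1$. The sets involved are thus independent, nonempty and symmetric. Their joint law depends neither on the gaps nor on $i$.

In Section 4, each step uses $c=b$ clients. In Section 5, it uses $Y=|J\cap O|$ clients, conditioned on $Y\ge1$. In that case, Vandermonde's identity gives

$$\mathbb E\Big[\frac1Y\,\Big|\,Y\ge1\Big]\le2\,\mathbb E\frac1{Y+1}=\frac2{c+1}\sum_{l=0}^c\frac{\binom{c+1}{l+1}\binom{N-c}{c-l}}{\binom Nc}\le\frac{2(N+1)}{(c+1)^2}\le\frac{2N}{c^2}.$$

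The first inequality holds because $1/Y\le2/(Y+1)$ for $Y\ge1$, and $1/(Y+1)$ is largest at $Y=0$. The left side is also at most $1$, so it is at most $1/b$.

*Probability of finishing.* If $c^2\le N$, then $K=c$ and $K/\pi\le2N/c$. Otherwise $\pi\ge\frac12$ and $K\le\frac{3N}{2c}$, since $N/c\ge2$. In both cases

$$\mathbb E[\gamma_0+\dots+\gamma_K]=\frac Nc+\frac K\pi\le\frac{4N}c\le\frac M2.$$

Markov's inequality gives $p\ge\frac12$, and $p$ does not depend on $i$ by symmetry. ∎

**Proof of Theorems 4.1 and 5.1.** Lemmas C.2 and D.1 show that $\mathbb E\Psi\le(1-\theta/4)^S\Psi_0$ after $S$ epochs.

To bound $\Psi_0$, let $\zeta_0=\max_i\|\nabla f_i(w_i^{(0)})\|$. Initially $\|\nabla f_i(x_i)-\nabla f_i(w^*)\|\le\zeta+\zeta_0$. Strong convexity (Nesterov, 2004, Theorem 2.1.10) gives $\alpha\|x_i-w^*\|\le\zeta+\zeta_0$ and

$$2d_i(x_i)+\alpha\|x_i-w^*\|^2=2\big(f_i(x_i)-f_i(w^*)-\langle\nabla f_i(w^*),x_i-w^*\rangle\big)\le\frac{(\zeta+\zeta_0)^2}\alpha.$$

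Since $w_i=x_i$ and $\theta\le\frac12$, we get $\Phi_0\le\bar\zeta^2/\alpha$. Also $V_0\le\operatorname{avg}_i\|\nabla f_i(x_i)-\alpha(x_i-w^*)\|^2\le\bar\zeta^2$. Hence $\Psi_0\le2\bar\zeta^2/\alpha$.

The primal bound in (3) follows from $\mathbb E\|w^{(T)}-w^*\|^2\le\mathbb EZ\le\frac2\alpha\mathbb E\Psi$.

For the dual bound, the vectors $y_i-y_i^*$ have mean zero, and they differ from $\nabla h_i(x_i)-\nabla h_i(w^*)-s_i$ by a common vector. By (7),

$$\operatorname{avg}_i\|y_i-y_i^*\|^2\le4\beta\mathcal D+2V\le2\beta\Psi.$$

Each $f_i^*$ is $\frac1\alpha$-smooth and $\nabla f_i^*(y_i^*)=w^*$. Feasibility then gives $G(y)-G(y^*)\le\frac1{2\alpha}\sum_i\|y_i-y_i^*\|^2\le N\kappa\Psi$, which completes (3).

It now suffices to take $S=\lceil\frac4\theta\log\frac4\epsilon\rceil$. By (1) and $M\le9N/c$,

$$\frac M\theta\le\frac{9N}c\Big(2+\frac{4\sqrt\kappa}K+\frac{4\sqrt\kappa}{\sqrt{Kb}}\Big),\qquad\frac N{cK}\le1+\frac N{c^2},\qquad c\ge\frac\tau3.$$

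In Theorem 4.1 we have $b\ge K$, and in Theorem 5.1 we have $Kb\ge c/2$. The two round bounds follow. ∎

**Proof of Theorem 6.1.** Let $q=\min\{\lfloor H/3\rfloor,\lfloor\sqrt N/\tau\rfloor\}$. If $q=0$, Theorem 4.1 already gives the claim. Otherwise let $m=q\tau\le\sqrt N$, $K=m$ and $b=m/2$.

Replace the relay phase by $\lceil12N/m\rceil$ blocks of $3q$ consecutive rounds. Before each block, skip fewer than $3q$ rounds if this is needed to avoid an erasure inside it. Let $J_t$, $W_t$ and $O_t$ be the unions of the cohorts in the first, second and last third of block $t$. The server takes the latest record held in $J_t$ and applies $\mathrm{Step}(W_t)$ unless it is finished. If there is no record, it applies $\mathrm{Start}(W_t)$. It then hands the result to $O_t$. The rest of the epoch is unchanged, so an epoch takes $O(N/\tau)$ rounds.

All the sets $J_t,W_t,O_t$ are independent, symmetric and identically distributed. Let $n_i\sim\mathrm{Binomial}(q,\tau/N)$ count the appearances of client $i$ in the cohorts forming $W_t$. Since $\sum_in_i=m$, Cauchy–Schwarz gives

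$$\mathbb E\frac1{|W_t|}\le\frac{\mathbb E\sum_in_i^2}{m^2}\le\frac{m+m^2/N}{m^2}\le\frac2m.$$

Given all $J_t$ and $O_t$, the history of each record passes through fixed blocks, whose sets $W_t$ are still independent. Finished records therefore have the law of one ideal run.

A fixed nonempty set $P$ with $|P|\le m$ meets $O_t$ with probability at least $1-(1-|P|/N)^m\ge|P|m/(2N)$. Define the gaps as in Lemma D.1, with blocks in place of rounds. As there, $J_{t_{j-1}}$ and the earlier receiver sets are independent of the choice of $t_{j-1}$. Hence

$$\mathbb E\gamma_0\le\frac{2N}m,\qquad\mathbb E\gamma_j\le\frac{2N}m\,\mathbb E\frac1{|J_1|}\le\frac{4N}{m^2}\quad(j\ge1).$$

So $\mathbb E[\gamma_0+\dots+\gamma_K]\le6N/m$, and the phase is valid by Markov's inequality and symmetry.

The proof of (3) now applies unchanged. It gives $T=O\big(\frac N\tau(1+\frac{\sqrt\kappa}{q\tau})\log\frac1\epsilon\big)$, and $1/q=O(1/H+\tau/\sqrt N)$. ∎

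## E Complexity lower bound

**Proof of Theorem 7.1.** *First instance.* We use Nesterov's chain, split into odd and even links as in Arjevani and Shamir (2015). Write $w[j]$ for the coordinates of $w\in\ell_2$, and set

$$\varphi_1(w)=(1-w[1])^2+\sum_{j\ge1}(w[2j]-w[2j+1])^2,\qquad\varphi_2(w)=\sum_{j\ge1}(w[2j-1]-w[2j])^2.$$

Let $m=\lfloor N/2\rfloor$. For $l=1,2$, give $m$ clients, called type $l$, the function $\frac\alpha2\|w\|^2+\frac{\beta-\alpha}4\varphi_l(w)$. If $N$ is odd, the remaining client gets $\frac\alpha2\|w\|^2$. The Hessians of $\varphi_1$ and $\varphi_2$ are positive semidefinite with norm at most $4$, so Assumption 3.1 holds.

With the convention $w[0]=1$,

$$\frac{F(w)}N=\frac\alpha2\|w\|^2+\frac\nu2\sum_{j\ge0}(w[j]-w[j+1])^2,\qquad\nu=\frac{m(\beta-\alpha)}{2N}\ge\frac\beta{12}.$$

The optimality conditions are solved by $w^*[j]=e^{-\omega j}$, where $\omega>0$ and $2\cosh\omega-2=\alpha/\nu$. In particular, $\omega^2\le12/\kappa$.

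Clients not of type 1 have linear gradients, so for them $\|\nabla f_i(w^*)\|\le\beta\|w^*\|$. The gradients at $w^*$ sum to zero and $N-m\le2m$. Hence Assumption 3.2 holds with $\zeta=2\beta\|w^*\|$.

Let $E_k$ be the span of the first $k$ coordinate vectors. By the block structure of the functions, the local operations of a type 1 client preserve $E_k$ for odd $k$. Those of any other client preserve $E_k$ for even $k$. So a client that has received only vectors in $E_k$ has its whole memory in $E_{k+1}$.

Call a sequence of rounds $s_1<\dots<s_k$ a *chain* if consecutive cohorts in it intersect. Let $L_t$ be the largest length of a chain ending at $t$. We claim that after exchange $r$ of round $t$, the workspace lies in $E_{R(L_t-1)+r}$.

Indeed, if a client of $I_t$ took part in an earlier round $s$, then $L_s\le L_t-1$. By induction on $(t,r)$, everything it received before exchange $r$ lies in $E_{R(L_t-1)+r-1}$. Its memory then lies in $E_{R(L_t-1)+r}$, which proves the claim. It follows that

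$$\|w^{(T)}-w^*\|^2\ge\sum_{j>RL_T}e^{-2\omega j}=e^{-2\omega RL_T}\|w^*\|^2.$$

A uniform cohort meets a given $\tau$-set with probability at most $\rho$. A fixed sequence of $k$ rounds is therefore a chain with probability at most $\rho^{k-1}$. Summing over sequences that end at $T$ gives

$$\mathbb Ee^{L_T-1}\le\sum_{k=1}^T\binom{T-1}{k-1}(e\rho)^{k-1}=(1+e\rho)^{T-1}.$$

By Jensen's inequality, $\mathbb EL_T\le1+3\rho T$. A second application gives $\mathbb Ee^{-2\omega RL_T}\ge e^{-2\omega R(1+3\rho T)}$. Since $2\omega\le7/\sqrt\kappa$ and $\|w^*\|=\zeta/(2\kappa\alpha)$, this proves (5).

*Second instance.* Let $f_i(w)=\frac\alpha2\|w-e_i\|^2$, where $e_i$ is the $i$-th coordinate vector. Then $w^*=\operatorname{avg}_ie_i$, and we may take $\zeta=\alpha$. With probability $(1-\tau/N)^T$, client $i$ is never sampled. In that case $w^{(T)}[i]=0$, and this coordinate contributes $1/N^2$ to the error. Summing over $i$ proves (6).

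*Number of rounds.* For $\epsilon$ in the stated range, both $e^{-7R}/(4\kappa^2)$ and $1/N$ are at least $\sqrt\epsilon$. Then (5) forces

$$T\ge\frac{\sqrt\kappa}{42R}\max\Big\{1,\frac N{\tau^2}\Big\}\log\frac1\epsilon.$$

If $\tau\le N/2$, then $1-\tau/N\ge e^{-2\tau/N}$, and (6) forces $T\ge\frac N{4\tau}\log\frac1\epsilon$. If $\tau>N/2$, the term $N/\tau$ is absorbed by $\sqrt\kappa$. Combining these bounds completes the proof. ∎
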